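# Degrees of Freedom for the Synthetic Control Method Without Gaussian Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under independent homoskedastic Gaussian errors, the synthetic control method (SCM) has $E|\mathcal A|-1$ degrees of freedom, where $\mathcal A$ is the set of donors with positive weight. We show that this formula survives for non-Gaussian errors with a regular density and exponential tails. Its error is at most $\sqrt{E|\mathcal A|}$ times the spread of the donors, up to logarithmic factors. The donors may outnumber the periods and be arbitrarily collinear, and no leverage condition is imposed. The bound extends to heteroskedastic and serially dependent errors, to covariates, and to penalized variants. Up to logarithms, it is attained for every non-Gaussian law in our class.

**Keywords:** Synthetic Controls, Degrees of Freedom, Information Criteria, Stein's Lemma, Gaussian Measure of Polyhedra.

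## 1 Introduction

A synthetic control is a convex combination of untreated series, the donors, fitted to the pre-treatment path of a treated unit (Abadie, Diamond and Hainmueller, 2010). Because the method chooses its own donors, it is not obvious how much of its fit is owed to flexibility. Pouliot, Xie and Liu (2022), henceforth PXL, answer this question in their Proposition 3.1 and Corollary 3.1:
$$\mathrm{df}:=\sigma^{-2}\sum_{i=1}^n\operatorname{Cov}(Y_i,\hat Y_i)=E|\mathcal A|-1.\tag{1}$$
Their proof uses Stein's lemma and requires independent homoskedastic Gaussian errors. They report simulations in which (1) stays accurate with non-Gaussian residuals. This paper proves such robustness and finds its rate.

#### Degrees of freedom

Let $b$ be the largest difference between two donors in any one period, in units of $\sigma$. For a broad class of error laws we prove
$$\mathrm{df}=E|\mathcal A|-1+O\big(\delta\, b\,\sqrt{E|\mathcal A|}\,\log^5(2np)\big),\tag{2}$$
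where $n$ counts periods, $p$ counts donors, and $\delta$ measures the departure from normality. Gaussian errors have $\delta=0$, which returns (1). But $\delta$ need not be small. For a fixed non-Gaussian law and bounded $b$, the relative error vanishes once the degrees of freedom outgrow a power of $\log(np)$.

Neither the factor $b$ nor the square root in (2) can be improved. With bounded spread and polynomially many donors, the worst-case bias is $n^{1/4}$ up to logarithms.

#### Earlier work

Formulas like (1) go back to Stein (1981) and Meyer and Woodroofe (2000). Zou, Hastie and Tibshirani (2007) and Tibshirani and Taylor (2012) treat the lasso. Chen, Lin and Sen (2020) and Schmelzer and Hastie (2026) treat general linear constraints. All of these results are Gaussian. Bellec and Zhang (2021) bound the variance of such estimates, and we use their method in Corollary 3.1.

The closest non-Gaussian work, and the one to which PXL appeal, is Fathi, Goldstein, Reinert and Saumard (2022). They bound the bias of Stein's risk estimate through Stein kernels and zero-bias transforms. Their kernel identity expresses our bias as $E\langle T-I,\nabla\hat Y\rangle$, where $T$ is a Stein kernel of the standardized errors. For a fixed non-Gaussian law, Cauchy–Schwarz then gives a bound of order $\sqrt{nE|\mathcal A|}$, which is no smaller than the quantity being estimated. To our knowledge, (2) is the first bound giving vanishing relative bias for a fixed non-Gaussian law and arbitrary donors of bounded spread.

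Our proof studies a Gaussian vector conditioned on a polyhedron. Estimates for its mean and covariance appear in recent high-dimensional central limit theorems (Lopes and Masini, 2026; Chernozhukov, Chetverikov, Kato and Koike, 2026). Lemma A.3 is of that type, and we claim no novelty for it. Applied separately to each possible active set, it gives an error of order $E|\mathcal A|$. The square root requires a further ingredient, the variance lower bound of Lemma A.2.

That bound rests on rotating two independent copies by 45 degrees, a device from the theory of Brascamp–Lieb inequalities (Lieb, 1990). See Nakamura and Tsuji (2024) for its iteration, following Ball, and Cordero-Erausquin, Livshyts and Rotem (2026) for its use in variance upper bounds.

#### Framework and notation

We condition on the donor matrix $X=(X_1,\dots,X_p)\in\mathbb R^{n\times p}$ and on any covariates. The pre-treatment outcome is
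$$Y=\mu+\Psi u,\qquad \Sigma=\Psi\Psi^T.\tag{3}$$
Here $\mu\in\mathbb R^n$ is arbitrary, $\Psi\in\mathbb R^{n\times N}$ has rank $n$, and $u_1,\dots,u_N$ are independent with mean zero and variance one. The homoskedastic case is $\Psi=\sigma I_n$. We write
$$L=\log(2p+4),\qquad \ell=\log(eN),\qquad b=\sigma^{-1}\max_{j,j'}\|X_j-X_{j'}\|_\infty .$$
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

Section 2 defines the estimators, Section 3 states the results, and Section 4 concludes. The Appendix contains the proofs.

## 2 The Synthetic Control Method and Its Variants

All the estimators we study solve
$$\min_{\beta\ge0}\ \tfrac12\|y-X\beta\|^2+\tfrac\tau2\|\beta\|^2+\mathbf c^T\beta\quad\text{subject to}\quad D\beta=d_0,\tag{4}$$
where the $r$ equality constraints include $\mathbf 1^T\beta=1$. Unless stated otherwise, $y=Y$, $\tau=0$, $\mathbf c=0$, $r=1$ and $\hat Y=X\hat\beta$. This is the SCM without covariates. There are three variants.

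- **SCM with covariates.** When the covariates can be matched exactly, they add $n_{\rm cov}$ rows to $D$. We assume that the columns of $D$ in the support of any feasible $\beta$ have rank $r$. This holds almost surely for continuously distributed donor covariates, and always when $r=1$.
- **Penalized SCM** (Abadie and L'Hour, 2021). The objective $\|Y-X\beta\|^2+\lambda\sum_j\beta_j\|Y-X_j\|^2$ corresponds to $y=(1+\lambda)Y$ and $\mathbf c_j=\lambda\|X_j\|^2/2$.
- **Constrained ridge SCM** (Arkhangelsky et al., 2021). Here $\tau=\lambda$, the columns of $X$ are demeaned, and the sample mean of $Y$ is added to the fit.

The fit is always unique. If the weights are not, $\mathcal A$ denotes the support of the lexicographically smallest solution. Without covariates, $|\mathcal A|-1=\operatorname{Tr}\nabla\hat Y$ almost everywhere by Lemma A.6. This count therefore coincides with the rank statistic in Proposition 3.1 of PXL.

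## 3 Degrees of Freedom and Information Criteria

The following condition replaces normality.

**Assumption 3.1.** Each $u_l$ has a density $e^{-V_l}$ with $V_l$ locally Lipschitz. There are $\Lambda\ge1$ and $\delta\in[0,\Lambda]$ such that, for all $l$ and almost every $x$,
$$|V_l'(x)-x|\le\delta(1+|x|),\qquad\text{and}\qquad \operatorname{sign}(x)V_l'(x)\ge1/\Lambda\ \text{ if }|x|\ge\Lambda .$$

After standardization, this covers the Laplace, logistic and skew-normal laws. It also covers every finite mixture of nondegenerate normals, and the sum of a normal and any independent bounded variable. The laws may differ across periods and need not be known.

### 3.1 The Degrees of Freedom of the Synthetic Control Method

**Theorem 3.1 (Degrees of Freedom Under Non-Gaussian Errors).** *Let $\Psi=\sigma I_n$ and let Assumption 3.1 hold. For every $n$, $p$, $X$ and $\mu$, the SCM without covariates satisfies*
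$$\big|\mathrm{df}-(E|\mathcal A|-1)\big|\le C\,\delta\,b\,\ell^3L^2\sqrt{E|\mathcal A|},$$
*where $C$ depends only on $\Lambda$.*

The spread $b$ is unaffected by trends common to all donors, and $\mu$ need not lie in their convex hull.

PXL also prove that $|\mathcal A|-1$ is consistent, assuming Gaussian errors, fixed $p$, a nonsingular limiting Gram matrix and strict complementarity. The next result is a high-dimensional counterpart that needs none of these.

**Corollary 3.1 (Consistency).** *Suppose in addition that each $V_l$ is $C^2$ with $|V_l''|\le\Lambda$. Then*
$$E(|\mathcal A|-1-\mathrm{df})^2\le C(1+b)^2\ell^6L^4\,E|\mathcal A|.$$
*In particular, for fixed $\Lambda$, $(|\mathcal A|-1)/\mathrm{df}\to1$ in mean square whenever $\mathrm{df}/\{(1+b)^2\ell^6L^4\}\to\infty$.*

### 3.2 Information Criteria Under Heteroskedasticity and Serial Dependence

Theorem 3.1 is a special case of the following result. Let
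$$B=\max_{j,j'}\|\Psi^T(X_j-X_{j'})\|_\infty .$$

**Theorem 3.2 (Covariance Penalty of the Synthetic Control Methods).** *Under (3) and Assumption 3.1, each estimator of Section 2 satisfies*
$$\Big|\sum_{i=1}^n\operatorname{Cov}(Y_i,\hat Y_i)-E\operatorname{Tr}(\Sigma\nabla\hat Y)\Big|\le C\,\delta\,B\,\ell^3L^2\sqrt{E|\mathcal A|}.\tag{5}$$
*The constant $C$ depends only on $\Lambda$, and in particular not on $\lambda$.*

Expanding the square shows that the information criterion
$$\|Y-\hat Y\|^2+2\operatorname{Tr}(\Sigma\nabla\hat Y)-\operatorname{Tr}\Sigma$$
estimates the risk $E\|\hat Y-\mu\|^2$ with bias at most twice the right side of (5).

**Remark 3.1.** Consider finite moving averages $Y_i-\mu_i=\sigma_i\sum_m\psi_mu_{i-m}$. Then
$$B\le\max_i\sigma_i\cdot\sum_m|\psi_m|\cdot\max_{j,j'}\|X_j-X_{j'}\|_\infty ,$$
so bounded heteroskedasticity and summable dependence cost only a constant.

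**Remark 3.2.** The trace of $\nabla\hat Y$ is $|\mathcal A|-n_{\rm cov}-1$ with covariates, and $(1+\lambda)(|\mathcal A|-1)$ for the penalized SCM. These are the counts in the criteria of PXL.

### 3.3 Sharpness

For the rest of this section the errors are i.i.d., $\sigma=1$, and the estimator is the SCM without covariates.

**Theorem 3.3 (Lower Bound).** *Fix any non-Gaussian law satisfying Assumption 3.1. There are $c,C>0$ with the following property. For every sufficiently large power of two $k$ and every $b\in[1,\sqrt k]$, there are $\mu$ and a design with spread at most $b$, $p=4k$ and $n\le C(k/b)^2\log^3k$, for which*
$$k\le E|\mathcal A|\le3k+1\qquad\text{and}\qquad\big|\mathrm{df}-(E|\mathcal A|-1)\big|\ge c\,b\sqrt k .$$

**Corollary 3.2 (Worst-Case Bias).** *Fix such a law and an exponent $\alpha\ge1$. For all large $n$,*
$$c\,n^{1/4}(\log n)^{-3/4}\le\sup\big|\mathrm{df}-(E|\mathcal A|-1)\big|\le C\,n^{1/4}(\log n)^{21/4},$$
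*where the supremum is over all $\mu$ and all designs with $b\le1$ and $p\le n^\alpha$.*

### 3.4 Discussion of the Assumptions

Taking $b=\sqrt k$ in Theorem 3.3 shows that, without control of the spread, the bias can be a fixed fraction of $E|\mathcal A|$. Some smoothness of the error law is also necessary.

**Proposition 3.1 (Errors With an Atom).** *Let the errors be sub-exponential with an atom of mass $\pi>0$. For every large $k$ there are $\mu$ and $3k+1$ affinely independent donors, with $b\le1$ and $n\le k^4$, such that $E|\mathcal A|-1-\mathrm{df}\ge\pi k-C$.*

**Remark 3.3.** A tail condition is necessary too. Take $X=I_n$, $\mu=0$ and standardized Student $t_\nu$ errors with $\nu>2$. Comparing $\hat Y$ with the best single donor gives $u^T\hat Y\ge\max_iu_i-\frac12$, so $\mathrm{df}\ge cn^{1/\nu}-\frac12$. Yet integration by parts gives $E|\mathcal A|-1=E\sum_iV'(u_i)\hat Y_i\le\sup|V'|<\infty$.

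## 4 Conclusion

Counting active donors measures the flexibility of a synthetic control well beyond the Gaussian model. With bounded spread, the cost of non-normality is the square root of the expected count, up to logarithms, and this cost is unavoidable. We have not optimized the constants or the logarithmic powers, so the bound describes a rate and is not a numerical guarantee for short panels. The effect of estimating $\Sigma$ is a separate question that we do not address.

## Appendix A. Lemmas and Proofs of Main Results

**Notation.** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$. Put $q=p+2$, so that $L=\log(2q)\ge1$. A *polyhedron* is a set $\mathcal C=\{z:n_i^Tz\le c_i,\ i\le q\}$ with $\gamma(\mathcal C)>0$. Write $\nu=\gamma(\cdot\mid\mathcal C)$, let $m$ be its mean, and set
$$\Delta=I-\operatorname{Cov}(\nu),\qquad a=\operatorname{Tr}\Delta,\qquad k=-\log\gamma(\mathcal C).$$
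Jensen's inequality gives $\|m\|^2\le\log E_\nu e^{m^TZ}\le k+\|m\|^2/2$, so
$$\|m\|^2\le2k.\tag{6}$$

**Proof roadmap.** Section A.1 shows that piecewise affine weights are only weakly correlated with quadratic forms in a Gaussian vector. Section A.2 writes the error in Stein's identity as such a correlation. Section A.3 verifies that synthetic control weights are piecewise affine. Section A.4 combines these steps, and Section A.5 proves the lower bounds.

### A.1 Gaussian Vectors Conditioned on Polyhedra

**Lemma A.1.** *Let $P_J$ be the orthogonal projection onto $\operatorname{span}\{n_i:i\in J\}$. Then $\Delta$ lies in the convex hull of $\{P_J:J\subseteq\{1,\dots,q\}\}$.*

*Proof.* Let $\mathcal P$ be the convex hull of the matrices $I-P_J$. We show that $\operatorname{Cov}(\nu)\in\mathcal P$.

First, $(I+\sum_i\lambda_in_in_i^T)^{-1}\in\mathcal P$ for all $\lambda_i\ge0$, a fact familiar from determinantal sampling. By the Sherman–Morrison formula, this matrix moves monotonically along a segment as one $\lambda_i$ runs through $[0,R]$. For $R\ge\max_i\lambda_i$, it is therefore a convex combination of its values on $\{0,R\}^q$. As $R\to\infty$, those values tend to the matrices $I-P_J$.

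Second, fix $R$ and let $\mathcal M(\epsilon)$ consist of the probability measures proportional to
$$\exp\Big\{-\sum_iU_i(n_i^Tz)\Big\}\gamma(dz),\qquad U_i\in C^3,\quad 0\le U_i''\le R,\quad|U_i'''|\le\epsilon .$$
Let $Z,Z'$ be independent draws from such a measure, and put $Z_\pm=(Z\pm Z')/\sqrt2$. Given $Z_+$, the law of $Z_-$ has the same form, with potentials
$$s\mapsto U_i\Big(\frac{n_i^TZ_++s}{\sqrt2}\Big)+U_i\Big(\frac{n_i^TZ_+-s}{\sqrt2}\Big).$$
These are even, and the conditional law lies in $\mathcal M(\epsilon/\sqrt2)$. Moreover, $\operatorname{Cov}(Z)=E\operatorname{Cov}(Z_-\mid Z_+)$. Iterating, for every $j\ge1$ the matrix $\operatorname{Cov}(Z)$ is an average of covariances of measures in $\mathcal M(2^{-j/2}\epsilon)$ with even potentials.

For such a measure, normalize $U_i(0)=0$. Then
$$0\le U_i(s)\le Rs^2/2,\qquad |U_i(s)-U_i''(0)s^2/2|\le2^{-j/2}\epsilon|s|^3/6 .$$
The first inequality bounds the normalizing constant below. Since $e^{-x}$ is 1-Lipschitz on $[0,\infty)$, the second puts the covariance within $O(2^{-j/2})$ of $(I+\sum_iU_i''(0)n_in_i^T)^{-1}\in\mathcal P$, uniformly over these measures. As $\mathcal P$ is closed and convex, $\operatorname{Cov}(Z)\in\mathcal P$.

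Finally, take $U_i(s)=t\,U(s-c_i)$, where $U$ is convex and $C^3$, has bounded second and third derivatives, and vanishes exactly on $(-\infty,0]$. Let $t\to\infty$ and apply dominated convergence. ∎

**Lemma A.2 (Variance lower bound).** *For symmetric $S$ and $Q(z)=z^TSz/2$,*
$$\operatorname{Var}_\nu Q\ge\operatorname{Var}_\gamma Q-\|S\|^2\big(\tfrac52La+4k+2\big).$$

*Proof.* Assume $\|S\|=1$. Draw $Z,Z'$ independently from $\nu$ and define $Z_\pm$ as above. Given $Z_+$, the vector $Z_-$ is a standard Gaussian conditioned on a symmetric set cut out by halfspaces with normals $\pm n_i$. Write its covariance as $I-\Delta_+$, so that $E\Delta_+=\Delta$.

Since $Q(Z)-Q(Z')=Z_+^TSZ_-$,
$$2\operatorname{Var}_\nu Q=E\|SZ_+\|^2-E\big[(SZ_+)^T\Delta_+SZ_+\big].$$
Because $EZ_+Z_+^T\succeq I-\Delta$ and $\Delta\succeq0$, the first term is at least $\operatorname{Tr}S^2-a=2\operatorname{Var}_\gamma Q-a$.

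For the second term, let $J$ range over index sets of linearly independent normals, and define
$$\Xi(z)=\max_J\big\{\tfrac14\|P_JSz\|^2-L|J|\big\}.$$
We have $E_\gamma\exp(\|P_JSZ\|^2/4)\le2^{|J|/2}$, so $E_\gamma e^\Xi\le(1+1/q)^q\le e$. The pair $(Z,Z')$ has density at most $e^{2k}$ with respect to $\gamma\otimes\gamma$, under which $Z_+\sim\gamma$. Jensen's inequality thus gives $E\,\Xi(Z_+)\le2k+1$.

Lemma A.1, whose proof allows any number of constraints, shows that $\Delta_+$ is a convex combination of these $P_J$. Hence
$$(SZ_+)^T\Delta_+SZ_+\le4L\operatorname{Tr}\Delta_++4\,\Xi(Z_+).$$
The right side has expectation at most $4La+8k+4$, and the claim follows. ∎

We now perturb the covariance. Let $\gamma_t=N(0,(I-tS)^{-1})$, which is proportional to $e^{tQ}\gamma$, and let $\varphi(t)=\log\gamma_t(\mathcal C)$. Then $\varphi'(t)$ and $\varphi''(t)$ are the changes in the mean and variance of $Q$ caused by conditioning $\gamma_t$ on $\mathcal C$.

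Attach $m_t,\Delta_t,a_t,k_t$ to the polyhedron $(I-tS)^{1/2}\mathcal C$, so that $k_t=-\varphi(t)$. With $S_t=S(I-tS)^{-1}$, a change of variables and Lemma A.2 give
$$\varphi'(t)=\tfrac12\operatorname{Tr}\big[S_t(m_tm_t^T-\Delta_t)\big],\qquad\varphi''(t)\ge-\|S_t\|^2\big(\tfrac52La_t+4k_t+2\big).\tag{7}$$

**Lemma A.3.** *Every polyhedron satisfies $a\le44L(k+1)$.*

*Proof.* Take $S=-I$ and $0\le t\le t_1:=1/(9L)$. Then $\|S_t\|\le1$, and (6) and (7) give
$$a_t\le2(1+t)\varphi'(t)+2k_t.$$
It therefore suffices to prove $\varphi'(0)\le21L(k+1)$. Suppose not.

As long as $\varphi'$ has remained nonnegative, we have $k_t\le k$, and (7) yields
$$\varphi''\ge-6L\big\{\varphi'+\tfrac32(k+1)\big\}.$$
Since $e^{-6Lt_1}>1/2$, Gronwall's inequality gives
$$\varphi'(t)\ge\tfrac12\varphi'(0)-\tfrac32(k+1)>9L(k+1).$$
By continuity this holds on all of $[0,t_1]$. Then $\varphi(t_1)>-k+(k+1)>0$, which is impossible for a log-probability. ∎

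**Lemma A.4.** *If $\|S\|\le1$ and $0\le t\le1/(70L)$, then*
$$\gamma_t(\mathcal C)\ge\gamma(\mathcal C)\exp\big\{t(E_\nu Q-E_\gamma Q)-456L^2t^2(k+1)\big\}.$$

*Proof.* Here $\|S_t\|\le2$. By (6), (7) and Lemma A.3, $|\varphi'(t)|\le46L(k_t+1)$. Hence $k_t+1\le(k+1)e^{46Lt}\le2(k+1)$. Using (7) and Lemma A.3 again,
$$\varphi''(t)\ge-4(110L^2+4)(k_t+1)\ge-912L^2(k+1).$$
Taylor's theorem completes the proof. ∎

**Proposition A.1 (Square-root bound).** *Let $\{\mathcal C_A\}$ be sets indexed by subsets $A\subseteq\{1,\dots,p\}$, each defined by $p$ affine inequalities, that partition $\mathbb R^N$ up to a null set. On $\mathcal C_A$, let $\beta(z)$ be affine, simplex-valued and supported in $A$, and put $\mathcal A(z)=A$. If $Z\sim\gamma$ and $S_1,\dots,S_p$ are symmetric with $\|S_j\|\le1$, then*
$$\Big|E\sum_{j=1}^p\beta_j(Z)\,(Z^TS_jZ-\operatorname{Tr}S_j)\Big|\le170L^2\sqrt{E|\mathcal A|}.$$

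*Proof.* We sample one donor from the weights, as in Maurey's empirical method. For $v\in[0,1)$, let $J_v(z)$ be the index $j$ with $\sum_{i<j}\beta_i(z)\le v<\sum_{i\le j}\beta_i(z)$. Then $\beta_j=\int_0^1\mathbf 1\{J_v=j\}\,dv$. So it suffices to prove the bound with $\mathbf 1\{J_v=j\}$ in place of $\beta_j$, for fixed $v$.

Discard the null cells $\{\mathcal A=A,J_v=j\}$, $j\in A$. Up to null sets, the remaining cells are polyhedra with $p+2$ constraints. Let $e^{-k_{A,j}}$ be the measure of a cell, and let $s_{A,j}$ be the conditional mean of $(Z^TS_jZ-\operatorname{Tr}S_j)/2$ on it.

Apply Lemma A.4 to the cell $(A,j)$ with $S=S_j$. For each $j$, the perturbed probabilities sum to at most one. Therefore
$$\sum_{A,j}e^{-k_{A,j}}\exp\{ts_{A,j}-456L^2t^2(k_{A,j}+1)\}\le p .$$
By Jensen's inequality,
$$t\,Es_{\mathcal A,J_v}\le\log p+456L^2t^2\,(Ek_{\mathcal A,J_v}+1).$$

The quantity $Ek_{\mathcal A,J_v}$ is the entropy of $(\mathcal A,J_v)$. Since $\sum_A|A|(2p)^{-|A|}\le\sqrt e/2<1$, Gibbs' inequality bounds it by $\log(2p)E|\mathcal A|$. Thus $Ek_{\mathcal A,J_v}+1\le2L\,E|\mathcal A|$.

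Taking $t=1/(70L\sqrt{E|\mathcal A|})$ gives $Es_{\mathcal A,J_v}\le85L^2\sqrt{E|\mathcal A|}$. Replacing each $S_j$ by $-S_j$ gives the other direction. ∎

### A.2 The Error in Stein's Identity

In this subsection and in Section A.4, constants depend only on $\Lambda$.

**Lemma A.5.** *Let the scalar $u$ satisfy Assumption 3.1, and put $\kappa=C_1\delta\ell^3$ with $C_1$ large enough. There is a random triple $(\xi,\eta,\omega)$ with $|\omega|\le1$, independent of $Z\sim N(0,1)$, such that $\xi+\eta Z$ has the law of $u$ and*
$$\Big|E[uf(u)-f'(u)]-\kappa E\big[\omega(Z^2-1)f(\xi+\eta Z)\big]\Big|\le C\delta/N$$
*for every nondecreasing Lipschitz $f$ with $|f|\le1$.*

*Proof.* The case $\delta=0$ is Stein's lemma, so assume $\delta>0$. Let $\rho=e^{-V}$. The potential $V$ has bounded oscillation on $[-\Lambda,\Lambda]$ and grows at rate at least $1/\Lambda$ outside it. Hence $\rho(0)\le C$, and
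$$\rho(y)\le C\rho(x)e^{-|y-x|/\Lambda}\quad\text{whenever $x$ lies between $0$ and $y$.}\tag{8}$$

Put $w=(x-V')\rho=x\rho+\rho'$. Integration by parts gives $E[uf(u)-f'(u)]=\int wf$. The moment conditions give $\int w=\int xw=0$. Consequently
$$\zeta(x):=\int_{-\infty}^x(x-y)w(y)\,dy=\int_x^\infty(y-x)w(y)\,dy$$
satisfies $\zeta''=w$. Using (8) with the first integral for $x\le0$ and the second for $x\ge0$,
$$|w(x)|+|\zeta(x)|\le C\delta(1+|x|)\rho(x).\tag{9}$$

Next we decompose $f$ along the heat flow. Let $f_s(x)=Ef(x+sZ)$ and $G_s(x)=E[(Z^2-1)f(x+sZ)]$. Then $G_s=s^2f_s''=s\,\partial_sf_s$ and $|G_s|\le2$. Set
$$R=2\Lambda\ell,\qquad s_1=\frac1{2\Lambda(1+R)},\qquad s_0=\frac{s_1}N .$$
Writing $f=(f-f_{s_0})+f_{s_1}-\int_{s_0}^{s_1}G_s\,ds/s$ and integrating by parts twice in the middle term,
$$\int wf=\int w(f-f_{s_0})+\int G_s(x)\,\mathfrak m(dx,ds).$$
Here the signed measure $\mathfrak m$ equals $s_1^{-2}\zeta(x)\,dx$ on the line $s=s_1$, and $-w(x)\,dx\,ds/s$ on the strip $s_0<s<s_1$.

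Monotonicity of $f$ gives $\int|f-f_{s_0}|\le2s_0$, so the first term is $O(\delta/N)$. By (8) and (9), the region $|x|>R$ has $|\mathfrak m|$-measure at most $C\delta\ell^3e^{-2\ell}\le C\delta/N$. We may therefore restrict $\mathfrak m$ to $|x|\le R$.

For $|x|\le R$ and any $y$, the bound $|V'(x)|\le2\Lambda(1+|x|)$ yields
$$\rho(x)\le\rho(y)\exp\{|y-x|/s_1+\Lambda(y-x)^2\}.$$
Let $\phi_s$ be the $N(0,s^2)$ density. For $s\le s_1$, it follows that
$$\int_{-R}^R\phi_s(y-x)\rho(x)\,dx\le\rho(y)\,Ee^{|Z|+Z^2/4}.$$
Together with (9), this gives
$$\int\phi_s(y-x)\,|\mathfrak m|(dx,ds)\le C\delta(1+R)(s_1^{-2}+\log N)\rho(y)\le\kappa\rho(y).$$

So $|\mathfrak m|/\kappa$ is a sub-probability measure. Draw $(\xi,\eta)$ from it and let $\omega$ be the sign of $\mathfrak m$ at that point. With the remaining probability, set $\eta=\omega=0$ and draw $\xi$ from the nonnegative remainder $\rho(y)-\kappa^{-1}\int\phi_s(y-x)\,d|\mathfrak m|$. This triple has the stated properties. ∎

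### A.3 Regularity of Synthetic Control Solutions

The next lemma is a version of standard facts on parametric quadratic programs. We need the count of inequalities.

**Lemma A.6.** *In problem (4), the map $y\mapsto X\hat\beta(y)$ is monotone and 1-Lipschitz. There are a null set $\mathcal N$ and a family of sets $\mathcal C_A$, each defined by $p$ affine inequalities, such that every $y\notin\mathcal N$ lies in exactly one of them. On $\mathcal C_A\setminus\mathcal N$, the lexicographically smallest solution is affine in $y$ and has support $A$. If $\tau=0$, the Jacobian of the fit there is an orthogonal projection of rank $|A|-r$.*

*Proof.* Let $W$ stack $X$ on $\sqrt\tau I$. Adding the optimality inequalities at $y$ and $y'$ gives
$$\|W(\hat\beta-\hat\beta')\|^2\le(y-y')^TX(\hat\beta-\hat\beta'),$$
which proves the first claim.

Call $A$ a *basis* if $D_A$ has rank $r$ and $\operatorname{null}(W_A)\cap\operatorname{null}(D_A)=\{0\}$. For a basis, the Lagrange equations with $\beta_j=0$ off $A$ and no sign constraints are nonsingular. They determine weights $\beta^A(y)$ and multipliers $\pi_j^A(y)$ for the constraints $\beta_j=0$, $j\notin A$, all affine in $y$. Define
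$$\mathcal C_A=\{y:\ \beta_j^A(y)\ge0\text{ for }j\in A,\ \ \pi_j^A(y)\ge0\text{ for }j\notin A\}.$$
For $y\in\mathcal C_A$, the objective at a feasible $\beta$ exceeds its value at $\beta^A$ by
$$\tfrac12\|W(\beta-\beta^A)\|^2+\sum_{j\notin A}\pi_j^A\beta_j.$$
Let $\mathcal N$ be the union of the zero sets of those functions $\beta_j^A,\pi_j^A$ that are not identically zero.

The lexicographically smallest solution is a vertex of the solution set. Its support $A$ is a basis, since a nonzero common null vector of $W_A$ and $D_A$ could be added to it with either sign while preserving optimality. The Karush–Kuhn–Tucker conditions then show that $y\in\mathcal C_A$ and that this solution is $\beta^A(y)$.

Conversely, for $y\in\mathcal C_A\setminus\mathcal N$, the directions from $\beta^A(y)$ into the solution set form the cone
$$\{v:\ Wv=0,\ Dv=0,\ v_j\ge0\text{ for }j\notin A,\ v_j=0\text{ if }\pi^A_j\not\equiv0\}.$$
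This cone does not depend on $y$. So $\beta^A(y)$ is lexicographically smallest either everywhere or nowhere on $\mathcal C_A\setminus\mathcal N$. Keeping the bases of the first kind gives the partition.

Points of $\mathcal C_A\setminus\mathcal N$ are interior to $\mathcal C_A$. When $\tau=0$, the Lagrange equations show that the Jacobian there projects onto $X_A\operatorname{null}(D_A)$, which has dimension $|A|-r$. ∎

### A.4 Proofs of the Upper Bounds

**Proof of Theorem 3.2.** The sample mean in the ridge fit is linear in $Y$ and contributes equally to both terms of (5), so we omit it. We may assume $B>0$.

Let $x_{jl}$ be $(\Psi^TX_j)_l$ minus its midrange over $j$, so that $|x_{jl}|\le B/2$. Put $F_l(u)=\sum_j\hat\beta_jx_{jl}$. This differs from $(\Psi^T\hat Y)_l$ by a constant. Since $Y$ has a density, the quantity to be bounded is
$$\mathcal E=\sum_{l=1}^NE[u_lF_l-\partial_lF_l].$$
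By Lemma A.6, $F_l$ is Lipschitz and nondecreasing in $u_l$. Also $|F_l|\le B/2$.

Represent $u_l=\xi_l+\eta_lZ_l$ by Lemma A.5, independently over $l$. Apply that lemma to $2F_l/B$, conditionally on the other coordinates, and sum over $l$. With $S_j=(2/B)\operatorname{diag}(\omega_lx_{jl})_{l\le N}$, we obtain
$$|\mathcal E|\le\frac{\kappa B}2\,\Big|E\sum_j\hat\beta_j\,(Z^TS_jZ-\operatorname{Tr}S_j)\Big|+C\delta B .$$

Now condition on $(\xi,\eta,\omega)$. The $S_j$ are then fixed, with norm at most one, and $y$ is an affine function of $Z$. By Fubini's theorem, for almost every conditioning value, $y\notin\mathcal N$ almost surely. The preimages of the sets $\mathcal C_A$ thus satisfy the hypotheses of Proposition A.1. That proposition and Jensen's inequality give
$$|\mathcal E|\le85\,\kappa BL^2\sqrt{E|\mathcal A|}+C\delta B.$$
Since $|\mathcal A|\ge1$, this proves (5). ∎

**Proof of Theorem 3.1.** Take $\Psi=\sigma I_n$ in Theorem 3.2. Then $B=\sigma^2b$, and $\operatorname{Tr}\nabla\hat Y=|\mathcal A|-1$ by Lemma A.6. ∎

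**Proof of Corollary 3.1.** Take $\sigma=1$. Put $F=\hat Y-E\hat Y$, $H=\nabla\hat Y$ and $g=(V_l'(u_l))_{l\le n}$.

By (8), $\int_x^\infty\rho\le C\rho(x)$ for $x\ge0$, and similarly on the left. Integration by parts and Cauchy–Schwarz then give $E(f(u_l)-f(0))^2\le CEf'(u_l)^2$. This Poincaré inequality tensorizes, so
$$E\|F\|^2\le CE|\mathcal A|,\qquad\operatorname{Var}(g^TF)\le CE\|F\|^2+CE\|Hg\|^2 .$$
The second-order Stein formula (Bellec and Zhang, 2021, Section 2.4) extends to bounded Lipschitz fields by mollification and cutoff. It gives
$$E(g^TF-\operatorname{Tr}H)^2=E\sum_lV_l''(u_l)F_l^2+E\operatorname{Tr}H^2\le CE|\mathcal A|.$$

It remains to bound $E\|Hg\|^2$. The $g_l$ are independent, centered and sub-exponential. Truncating and recentering gives $\tilde g$ with $|\tilde g_l|\le T:=C\ell$ and $E\|g-\tilde g\|^2\le1$. For a fixed orthogonal projection $P$ and an independent $Z\sim\gamma$, Hoeffding's lemma gives
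$$Ee^{\|P\tilde g\|^2/(4T^2)}=Ee^{Z^TP\tilde g/(\sqrt2T)}\le Ee^{\|PZ\|^2/4}=2^{\operatorname{rank}(P)/2}.$$
The projection $H$ is determined by $\mathcal A$. Summing over active sets, as for $\Xi$ in Lemma A.2, yields $E\|H\tilde g\|^2\le4T^2(LE|\mathcal A|+1)$.

Hence $\operatorname{Var}|\mathcal A|\le C\ell^2LE|\mathcal A|$. Adding the squared bias from Theorem 3.1 proves the inequality. That theorem also gives $E|\mathcal A|\le2(\mathrm{df}+1)+Cb^2\ell^6L^4$, and the convergence follows. ∎

### A.5 Proofs of the Lower Bounds

We build donors whose convex hull looks locally like a thin cube $[-a,a]^k$ times $\mathbb R^{2k}$. In this subsection, $a$ and $k$ are parameters of the construction, and constants may depend on the error law.

**The construction.** Fix $x_0\in\mathbb R$, $a\in(0,1]$ and $R\ge8$. Fix a polytope $\mathcal H_0$, with vertices $v_j$, such that
$$[-8a,8a]^k\subseteq\mathcal H_0\subseteq[-b/2,b/2]^k.$$
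Let $T=C_2\log k$ and $M=RT/a$. For $z=(\theta,s)\in\mathbb R^k\times\mathbb R^{2k}$, with $s=(s_i^\pm)_{i\le k}$, define
$$\alpha_i^\pm=\frac{a\pm\theta_i+s_i^\pm/M}{4ka}.$$
The map $z\mapsto(\theta,\alpha)$ is an affine bijection. Take as donors the points with $(\theta,\alpha)=(v_j,0)$, together with the $2k$ points with $\theta=0$ and $\alpha$ a coordinate vector. Their convex hull is
$$\mathcal H=\{\alpha\ge0,\ \mathbf 1^T\alpha\le1,\ \theta\in(1-\mathbf 1^T\alpha)\mathcal H_0\}.$$
It contains $z=0$. The $s$-part of each donor has norm at most $\varrho:=CM(b\sqrt k+ka)$.

Next we spread the $s$-parts over many periods. Let $n'\ge2k$ be the smallest power of two with $\varrho\sqrt{2\log(4pn')/n'}\le b/2$. Let $O$ consist of $2k$ columns of the normalized Hadamard matrix of order $n'$, multiplied by independent random signs. By Hoeffding's inequality and a union bound, some choice of signs gives $\|Os\|_\infty\le b/2$ for every donor.

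Fix that choice, and embed the donors in $\mathbb R^n$, $n=k+n'$, by the isometry $\iota(\theta,s)=(\theta,Os)$. The design has spread at most $b$. Set $\mu=(-x_0\mathbf 1_k,0)$.

Then $\hat Y=\iota\hat z$, where $\hat z$ is the projection of $y=\iota^TY$ onto $\mathcal H$. Also $\mathrm{df}=E\,e^T\hat z$, where $e=\iota^Tu$ has identity covariance. By Bernstein's inequality, the coordinates of $e$ are uniformly sub-exponential. For large $C_2$, the event $\mathcal G=\{\|y\|_\infty\le T\}$ therefore has probability at least $1-k^{-4}$.

**The fit on $\mathcal G$.** The set $\mathcal W=\{\alpha\ge0\}$ contains $\mathcal H$ and is a product of $k$ wedges in $\mathbb R^3$. On $\mathcal G$ we have $\alpha_i^+(y)+\alpha_i^-(y)>0$, so at most one constraint of each wedge is violated. Projecting onto the violated halfspace increases one $s$-coordinate by at most $T/M=a/R$, and leaves the other constraint strictly satisfied.

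Let $z^*$ be obtained from $y$ by clipping each $\theta$-coordinate to $[-a,a]$. The projection $z$ of $y$ onto $\mathcal W$ then satisfies
$$\|z-z^*\|_\infty\le3a/R,\qquad\mathbf 1^T\alpha(z)\le\tfrac12+\tfrac1R\le\tfrac58,\qquad\|\theta(z)\|_\infty\le2a .$$
So $\mathcal H$ and $\mathcal W$ coincide near $z$, and $\hat z=z$.

The face containing $\hat z$ in its relative interior has dimension $2k+I$, where $I$ counts the wedges containing their part of $y$ in their interior. This count satisfies
$$\#\{i\le k:|u_i-x_0|<a-a/R\}\le I\le\#\{i\le k:|u_i-x_0|<a+a/R\}.\tag{10}$$

Off $\mathcal G$, we use $\|\hat z\|,\|z^*\|\le\|y\|$ and Cauchy–Schwarz. Since clipping $u_i-x_0$ gives $-a+\int_{x_0-a}^{x_0+a}\mathbf 1\{u_i>x\}\,dx$, we conclude that
$$\Big|\mathrm{df}-2k-k\int_{x_0-a}^{x_0+a}E[u_1\mathbf 1\{u_1>x\}]\,dx\Big|\le\frac{9ka}R+\frac Ck .\tag{11}$$

**Proof of Theorem 3.3.** The function $\chi(x)=E[u_1\mathbf 1\{u_1>x\}]-\rho(x)$ is continuous. If it vanished identically, then $\rho'=-x\rho$ and the law would be Gaussian. Choose $x_0$ with $\chi(x_0)\ne0$.

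Let $U$ be a Hadamard matrix of order $k$ with entries $\pm1$. Take $\mathcal H_0=\operatorname{conv}\{\pm bU_j/2\}$, so that $p=4k$, and $a=c_0b/\sqrt k$ with $c_0\le1/16$. If $\|\theta\|_\infty\le8a$, then $\|U^{-1}\theta\|_1\le\|\theta\|\le b/2$. So $\mathcal H_0$ contains the required cube.

Almost surely on $\mathcal G$, we have $|\mathcal A|-1=\operatorname{Tr}\nabla\hat Y=2k+I$. Always, $|\mathcal A|\le3k+1$. This gives the stated bounds on $E|\mathcal A|$. Since $\rho$ is bounded, (10) and (11) give
$$\mathrm{df}-(E|\mathcal A|-1)=k\int_{x_0-a}^{x_0+a}\chi(x)\,dx+O\Big(\frac{ka}R+\frac1k\Big).$$

Because $a\le c_0$, a small $c_0$ makes the integral at least $a|\chi(x_0)|$ in absolute value. Taking $R$ to be a large constant, and then $k$ large, leaves a bias of at least $\frac12|\chi(x_0)|c_0b\sqrt k$. Finally, $\varrho\le Ck\log k$, so $n\le C(k/b)^2\log^3k$. ∎

**Proof of Corollary 3.2.** For the lower bound, take $b=1$ in Theorem 3.3, with $k$ the largest power of two such that $Ck^2\log^3k\le n$. Pad $X$ and $\mu$ with rows of zeros, which changes neither $\mathrm{df}$ nor $\mathcal A$.

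For the upper bound, let $g=(V'(u_i))_{i\le n}$. Integration by parts and Bernstein's inequality give
$$E|\mathcal A|-1=E\,g^T(\hat Y-X_1)\le E\max_jg^T(X_j-X_1)\le C(\sqrt{nL}+L).$$
Substitute this into Theorem 3.1. ∎

**Proof of Proposition 3.1.** Let $x_0$ be the atom. Take $b=1$, $R=8$, $a=1/(32k)$ and
$$\mathcal H_0=\Big\{\theta:\ \theta_i\ge-8a,\ \sum_i(\theta_i+8a)\le16ak\Big\}.$$
Then $\varrho\le Ck^{3/2}\log k$, so $n\le k^4$ for large $k$.

Both $\mathcal H_0$ and $\mathcal H$ are simplices. Hence the weights are unique, and $|\mathcal A|-1=2k+I$ everywhere on $\mathcal G$. By (10), $E|\mathcal A|-1\ge2k+\pi k-C$. By (11), $\mathrm{df}\le2k+C$. ∎
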